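# On the solvability of multistage stochastic vector quasi-variational problems: as many scenarios as criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multistage stochastic vector quasi-variational inequality with $P$ criteria, each of finitely many scenarios carries a decision-dependent ordering cone, and expected values are compared through the Minkowski sum of these cones. We ask which cone maps guarantee a solution for all data satisfying the usual continuity, convexity and compactness assumptions, where the data may couple the scenarios. We give a test, made of at most $P$ sums and closures, that is sufficient for arbitrary cone maps and necessary for semialgebraic or, more generally, o-minimally definable ones. For definable cones whose sum is never the whole space, we prove that solvability on the scenario tree is equivalent to solvability on every subtree with at most $P$ scenarios. The bound $P$ is sharp. If the cones switch at finitely many affine thresholds, the test becomes a finite combinatorial condition, and any failure is witnessed by an ordinary multistage stochastic linear program. An application to vector Nash equilibria is given.

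**Keywords** Multistage stochastic vector variational inequality · Variable ordering structure · Nonanticipativity · Helly-type theorem · o-minimal structure

## 1 Introduction

Vector variational inequalities go back to Giannessi [8], and ordering cones that vary with the decision go back to Yu [20]; see also [7]. On the stochastic side, Rockafellar and Wets [17] used nonanticipativity constraints to formulate variational inequalities in which decisions respond to a growing body of information. Molho and Scopelliti [15] joined the two lines of research. In their model each scenario has an ordering cone depending on the decisions taken in that scenario, and vectors of expected values are compared through the expectation of these cones.

The existence theorems that we know for such problems give sufficient conditions. One group of results assumes semicontinuity of the cone map or of the complement of its interior [1, 5]. In [15] upper semicontinuity is relaxed to the cosmic upper continuity of [14], and three conditions are imposed together on the expected cone. Another approach requires a linear weight common to all the cones [13]. Discontinuities have also been admitted through hypotheses on the preference map generated by the whole problem [3, 12, 16]. Multiobjective stochastic linear programs with a fixed ordering are studied in [10, 11].

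The expected cone raises a question of its own. It is a Minkowski sum over all scenarios, so a change of regime in one scenario can conflict with a change of regime in another, although the two never occur together. *Which scenario cones make every problem solvable, and how many scenarios must be examined together in order to know it?*

We answer both parts for cones definable in an o-minimal structure, a class that includes all semialgebraic cones. Let $P$ be the number of criteria and $d$ the dimension of the nonanticipative subspace.

- A test with $\min\{d,P\}$ steps guarantees existence for arbitrary cone maps (Theorem 1). Each one of the three conditions of [15] implies it.
- For definable cones the test is also necessary (Theorem 2). The unsolvable problem that we construct either couples the scenarios, or is posed scenario by scenario with at most $P$ additional first-stage variables.
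- If the expected cone is never the whole space, a tree passes the $P$-step test exactly when all its subtrees with at most $P$ scenarios do (Theorem 3). For definable cones, $P$ scenarios therefore decide solvability, whatever the numbers of stages and variables. Fewer do not (Example 2).
- For cones that switch at affine thresholds, solvability of all problems is equivalent to solvability of all multistage stochastic linear programs (Theorem 4).

Several ideas have precedents. Iterated limits that stabilize after finitely many steps occur in Glaeser's refinements [9] and Brown's derived mappings [4]. Obtaining fixed points by approximating the graph of a discontinuous map is Stallings' idea [18], and our approximation uses tagged partitions in the manner of Cousin's lemma. The exchange step in Theorem 3 is of the kind used for the colourful Carathéodory theorem [2]. The feasible sets in Theorem 4 are order polytopes [19].

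Section 2 fixes the framework. Section 3 introduces the test and proves existence, and Section 4 proves the converse. Section 5 deals with subtrees and thresholds, and Section 6 with Nash equilibria. Section 7 contains the conclusions.

## 2 Preliminary notions

All cones contain the origin. We write $\operatorname{cone}V$ for the convex cone generated by $V$ and $C^*$ for the dual cone of $C$. A nonzero element of $C^*$ is a *weight* of $C$. Convex cones with nonempty interior satisfy
$$\operatorname{int}(C_1+C_2)=\operatorname{int}C_1+\operatorname{int}C_2=\operatorname{int}C_1+\operatorname{cl}C_2 .$$
Sums and inclusions of set-valued maps are pointwise. For a set-valued map $E$, the map $\operatorname{cl}E$ has as its graph the closure of the graph of $E$. A map is *closed* if its graph is closed.

### 2.1 Scenario trees and expected ordering structures

Let $\Omega$ be a finite set of scenarios with probabilities $\pi(\omega)>0$. Let $F_0=\{\Omega\},F_1,\dots,F_T$ be partitions of $\Omega$, each refining the previous one. The members of $F_t$ are the *nodes* of stage $t$. Let $\mathcal L$ be the space of maps
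$$x=(x_0,\dots,x_T):\Omega\to\mathbb R^{G_0}\times\dots\times\mathbb R^{G_T}=\mathbb R^G .$$
The nonanticipative subspace $\mathcal N$ consists of those $x$ for which each $x_t$ is constant on the nodes of stage $t$. We put $d=\dim\mathcal N$ and assume $d\ge1$.

An *ordering structure* is a map $D:\mathcal N\rightrightarrows\mathbb R^P$ whose values are convex cones with nonempty interior. It is *proper* if $D(x)\neq\mathbb R^P$, that is, $0\notin\operatorname{int}D(x)$, for all $x$. Given convex cones $C(\omega,y)\subseteq\mathbb R^P$ with nonempty interior, for $\omega\in\Omega$ and $y\in\mathbb R^G$, the *expected ordering structure* is
$$D(x)=\sum_{\omega\in\Omega}\pi(\omega)\,C(\omega,x(\omega))=\sum_{\omega\in\Omega}C(\omega,x(\omega)). \tag{1}$$
This is the map $\mathcal D(\mathcal C)$ of [15], except that we allow $C$ to depend on $\omega$. Every ordering structure has the form (1) for a tree with one scenario.

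A nonempty set $A\subseteq\Omega$, with the traces of the partitions and the conditional probabilities, is a *subtree*. Its expected structure $D_A$ is the sum (1) restricted to $\omega\in A$. The restriction map from $\mathcal N$ to the nonanticipative subspace of $A$ is a linear surjection, so we may also regard $D_A$ as defined on $\mathcal N$.

### 2.2 Solvable ordering structures

We call $(K,S,\Phi)$ *admissible data* if

- $K\subseteq\mathcal N$ is nonempty, convex and compact;
- $S:K\rightrightarrows K$ is closed and lower semicontinuous, with nonempty convex values;
- $\Phi:K\rightrightarrows L(\mathcal N,\mathbb R^P)$ is upper semicontinuous, with nonempty convex compact values.

These are the hypotheses of [15, Theorem 3], restricted to nonanticipative decisions. The basic form of the problem reads
$$\text{find }\bar x\in S(\bar x),\ \varphi\in\Phi(\bar x)\ \text{ with }\ \varphi(y-\bar x)\notin-\operatorname{int}D(\bar x)\quad\forall y\in S(\bar x). \tag{2}$$
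The data are *scenario-wise* if $S(x)$ is defined by constraints $y(\omega)\in S(\omega,x(\omega))$, and $\Phi(x)$ consists of the maps $v\mapsto\sum_\omega\pi(\omega)\varphi(\omega)v(\omega)$ with $\varphi(\omega)\in\Phi(\omega,x(\omega))$. The data in [15] have this form, but we do not require it.

**Definition 1** An ordering structure is *solvable* if (2) has a solution for all admissible data.

With $\mathbb B$ the closed unit ball, the existence theorem of [15] assumes that $D$ is proper, has closed values, and satisfies all of the following:

- (A.1) the set $\{x:z\in\operatorname{int}D(x)\}$ is open for each $z$;
- (A.2) the map $x\mapsto\mathbb B\cap D(x)$ is upper semicontinuous;
- (A.3) the map $x\mapsto\mathbb B\setminus\operatorname{int}D(x)$ is upper semicontinuous.

## 3 A finite test for solvability

### 3.1 Iterated closures

Define
$$H_0(x)=\{0\},\qquad H_{k+1}=\operatorname{cl}(D+H_k)=\operatorname{cl}(\operatorname{int}D+H_k). \tag{3}$$
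The maps $H_k$ are closed and increase with $k$. Their values are cones, in general not convex.

**Definition 2** The structure $D$ satisfies the test $(\mathrm T_n)$ if $H_n(x)\cap-\operatorname{int}D(x)=\emptyset$ for all $x$.

Thus $(\mathrm T_0)$ is properness, and $(\mathrm T_{n+1})$ implies $(\mathrm T_n)$. The test passes from $D$ to any smaller ordering structure. It is unaffected by composing $D$ with a linear surjection, because closures commute with preimages under continuous open maps. In particular, it is the same for the two readings of $D_A$. We write $H^A_k$ for the maps (3) built from $D_A$ on $\mathcal N$.

**Remark 1** Let $D$ be proper with closed values. Any one of (A.1)–(A.3) implies every $(\mathrm T_n)$. Under (A.2), $D$ is closed and $H_k\subseteq D$. Under (A.3), the map $E=\mathbb R^P\setminus(-\operatorname{int}D)$ is closed. The same holds under (A.1), as one sees by surrounding an interior vector with a simplex of interior vectors. Since $D+E\subseteq E$, we get $H_k\subseteq E$. A continuous choice of weights $\lambda(x)$ of $D(x)$ also implies every $(\mathrm T_n)$, since then $\langle\lambda(x),\cdot\rangle\ge0$ on $H_k(x)$.

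We now unfold (3) into sequences. A *$k$-chain at $x$* is a family of points $x_{\mathbf n}\in\mathcal N$, indexed by $\mathbf n\in\mathbb N^j$ for $0\le j\le k$, such that $x_\emptyset=x$ and $x_{(\mathbf n,m)}\to x_{\mathbf n}$ as $m\to\infty$. A *mark of level $j$ and scenario $\omega$* is a function $v$ on $\mathbb N^j$ with
$$v(\mathbf n)\in\operatorname{int}C(\omega,x_{\mathbf n}(\omega)).$$
We also view it as a function on $\mathbb N^k$ that depends on the first $j$ indices. For a family $V$ of marks, $V(\mathbf n)$ denotes the family of their values.

The *limit* of a function on $\mathbb N^k$ means $\lim_{n_1}\cdots\lim_{n_k}$, where all inner limits are required to exist. *Thinning* a chain means keeping infinitely many successors of each retained index and relabelling them. Thinning preserves chains, marks and limits. By induction on $k$, a suitable thinning gives a limit to any function with values in a compact metric space. It also makes a function whose limit lies in an open set take all its values in that set. In particular, a function with finitely many values becomes constant.

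**Lemma 1** *The following statements hold.*

*(i) If $z\in H_k(x)$, then some $k$-chain at $x$ carries marks $v_{j,\omega}$ of level $j$ and scenario $\omega$, for $1\le j\le k$ and $\omega\in\Omega$, whose sum has limit $z$.*

*(ii) Let $V$ be a finite family of marks on a $k$-chain at $x$, with scenarios in $A$. If a function $z(\mathbf n)\in\operatorname{cone}V(\mathbf n)$ has limit $z\in\mathbb R^P$, then $z\in H^A_{|V|}(x)$.*

*(iii) $H_k\subseteq H_P$ for all $k$. Hence $(\mathrm T_P)$ implies every $(\mathrm T_k)$.*

*Proof* (i) The case $k=0$ is trivial. For $k\ge1$, write $z=\lim_m(c_m+z_m)$ with $x_m\to x$, $c_m\in\operatorname{int}D(x_m)$ and $z_m\in H_{k-1}(x_m)$. Split $c_m$ into interior vectors of the scenario cones, and apply induction to each $z_m$.

(ii) We use induction on $k+|V|$, the case $V=\emptyset$ being trivial. If no mark has level $0$, apply the induction hypothesis to the $(k-1)$-chains at the points $x_{(m)}$, and use the closedness of $H^A_{|V|}$.

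Otherwise let $v\in V$ have level $0$ and value $c\in\operatorname{int}D_A(x)$. Write $z(\mathbf n)=a(\mathbf n)c+w(\mathbf n)$ with $a(\mathbf n)\ge0$ and $w(\mathbf n)\in\operatorname{cone}(V\setminus\{v\})(\mathbf n)$. After thinning, $a$ has a limit $\bar a\in[0,\infty]$. Then $w/(1+a)$ has limit $(z-\bar ac)/(1+\bar a)$, which is to be read as $-c$ if $\bar a=\infty$. By induction this limit lies in $H^A_{|V|-1}(x)$.

If $\bar a<\infty$, it follows that $z\in D_A(x)+H^A_{|V|-1}(x)\subseteq H^A_{|V|}(x)$. If $\bar a=\infty$, the cone $H^A_{|V|}(x)$ contains $D_A(x)-c$, which is a neighbourhood of $0$. So it is the whole space.

(iii) Represent $z\in H_k(x)$ as in (i). By Carathéodory's theorem, for each $\mathbf n$ the sum lies in the cone generated by at most $P$ of the marks. After thinning, these marks do not depend on $\mathbf n$, and (ii) applies. □

### 3.2 Existence of solutions

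A structure that passes the test need not admit continuous weights (Example 3). The next lemma supplies approximate ones. In view of Section 6, we treat several structures at once.

**Lemma 2** *Let $D_1,\dots,D_I$ be ordering structures on $\mathbb R^d$ satisfying $(\mathrm T_d)$, and let $X$ be a closed cube. For each $x\in X$, let $U_x$ be a neighbourhood of $x$, and let $Q_{i,x}\subseteq\operatorname{int}D_i(x)$ be finite and nonempty. Then there is an upper semicontinuous map $\Lambda:X\rightrightarrows(\mathbb R^P)^I$, with nonempty convex compact values, such that for every $y\in X$ some $x\in X$ satisfies*
$$y\in U_x\quad\text{and}\quad\langle\lambda_i,q\rangle>0\quad\forall\lambda\in\Lambda(y),\ \forall i,\ \forall q\in Q_{i,x}. \tag{4}$$

*Proof* We construct finite families $\Sigma_0,\dots,\Sigma_d$ of relatively open cubes, called cells, where the cells of $\Sigma_j$ have dimension $d-j$. The family $\Sigma_0$ is obtained by cutting $X$ along a grid. The family $\Sigma_{j+1}$ is obtained by cutting the facets of the cells of $\Sigma_j$ along a refinement of the previous grid. Together the cells partition $X$.

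Each cell $\sigma$ will receive a tag $x(\sigma)\in X$ with $\operatorname{cl}\sigma\subseteq U_{x(\sigma)}$. Call $(\sigma_0,\dots,\sigma_j)$ *descending* if $\sigma_l\in\Sigma_l$ and $\sigma_{l+1}\subseteq\operatorname{cl}\sigma_l$ for all relevant $l$. For such a sequence put $R_i=\operatorname{conv}\bigcup_{l\le j}Q_{i,x(\sigma_l)}$. Writing $H_{i,k}$ for the maps (3) of $D_i$, we shall ensure that
$$H_{i,d-j}(y)\cap-R_i=\emptyset\qquad\forall y\in\operatorname{cl}\sigma_j,\ \forall i. \tag{5}$$
Since $H_{i,k}$ is closed, if $H_{i,k}(x)$ misses a compact set, then so does $H_{i,k}(y)$ for $y$ near $x$.

By $(\mathrm T_d)$, each $x\in X$ has an open neighbourhood $N_x\subseteq U_x$ on which $H_{i,d}$ misses $-\operatorname{conv}Q_{i,x}$ for all $i$. By Lebesgue's covering lemma, for a fine enough grid the closure of each cell lies in some $N_x$. We take such an $x$ as its tag. This gives (5) for $j=0$.

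Suppose (5) holds for some $j<d$. Let $Y$ be the union of the facets of the cells of $\Sigma_j$, and let $x\in Y$. For each descending sequence with $x\in\operatorname{cl}\sigma_j$, we claim that
$$H_{i,d-j-1}(x)\cap-\operatorname{conv}(R_i\cup Q_{i,x})=\emptyset. \tag{6}$$
Suppose that $-\theta r-(1-\theta)q\in H_{i,d-j-1}(x)$ with $r\in R_i$, $q\in\operatorname{conv}Q_{i,x}$ and $\theta\in[0,1]$. The case $\theta=0$ contradicts $(\mathrm T_d)$. If $\theta>0$, then $-r\in H_{i,d-j}(x)$, contrary to (5). This proves (6).

Choose an open neighbourhood $N_x\subseteq U_x$ on which the finitely many relations (6) persist. We also require that it miss every $\operatorname{cl}\sigma$, $\sigma\in\Sigma_j$, that does not contain $x$. Cut $Y$ so finely that the closure of each new cell lies in some $N_x$, and tag the cell by that $x$. If a new cell lies in $\operatorname{cl}\sigma_j$, then so does its tag. Hence (5) holds for $j+1$.

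For a complete descending sequence $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_d)$, relation (5) says that $0\notin R_i$. Choose $\lambda_{\boldsymbol\sigma}\in(\mathbb R^P)^I$ whose $i$-th component is strictly positive on $R_i$. Let $\Delta_{\boldsymbol\sigma}$ be the convex hull of the centres of $\sigma_0,\dots,\sigma_d$. These simplices cover $X$, since each closed cell is the cone from its centre over its boundary. Put
$$\Lambda(y)=\operatorname{conv}\{\lambda_{\boldsymbol\sigma}:y\in\Delta_{\boldsymbol\sigma}\}.$$
The cover is finite and closed, so $\Lambda$ is upper semicontinuous.

A point $y\in\Delta_{\boldsymbol\sigma}$ lies in $\sigma_l$, where $l$ is the first index with a positive barycentric coordinate. So the unique cell containing $y$ occurs in every $\boldsymbol\sigma$ with $y\in\Delta_{\boldsymbol\sigma}$. The tag of this cell satisfies (4). □

**Theorem 1** *Every ordering structure satisfying $(\mathrm T_n)$ with $n=\min\{d,P\}$ is solvable.*

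*More generally, let $\mathcal N=\mathcal N_1\times\dots\times\mathcal N_I$, and let $D_1,\dots,D_I$ be ordering structures on $\mathcal N$ satisfying this test. Let $K$, $S=S_1\times\dots\times S_I$ and $\Phi_i:K\rightrightarrows L(\mathcal N_i,\mathbb R^P)$ satisfy the admissibility assumptions. Then there are $\bar x\in S(\bar x)$ and $\varphi_i\in\Phi_i(\bar x)$ such that*
$$\varphi_i(y_i-\bar x_i)\notin-\operatorname{int}D_i(\bar x)\qquad\forall y_i\in S_i(\bar x),\ \forall i .$$

*Proof* By Lemma 1(iii), each $D_i$ satisfies $(\mathrm T_d)$. Let $Z$ be the set of pairs $(x,\lambda)$ such that $x\in S(x)$, $|\lambda_i|=1$ for all $i$, and
$$\forall i\ \ \exists\varphi_i\in\Phi_i(x):\quad\langle\lambda_i,\varphi_i(y_i-x_i)\rangle\ge0\quad\forall y_i\in S_i(x).$$
The admissibility assumptions make $Z$ compact. If $(x,\lambda)\in Z$ and $\lambda_i\in D_i(x)^*$ for all $i$, then $x$ is a solution. Suppose that there is no such pair.

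Let $X\supseteq K$ be a cube, and fix $x\in X$. For $\varepsilon>0$ and finite nonempty sets $Q_i\subseteq\operatorname{int}D_i(x)$, consider the compact sets
$$\{(y,\lambda)\in Z:\ |y-x|\le\varepsilon,\ \langle\lambda_i,q\rangle\ge0\ \ \forall i,\ \forall q\in Q_i\}.$$
They form a directed family with empty intersection, so one of them is empty. Let $U_x$ and $Q_{i,x}$ be the corresponding ball and finite sets, and take $\Lambda$ from Lemma 2.

Write $\Phi=\prod_i\Phi_i$. On the convex compact set $K\times\operatorname{conv}\Phi(K)\times\operatorname{conv}\Lambda(K)$, consider the map
$$(x,\varphi,\lambda)\mapsto\Big(\prod_i\operatorname*{argmin}_{y_i\in S_i(x)}\langle\lambda_i,\varphi_iy_i\rangle\Big)\times\Phi(x)\times\Lambda(x).$$
By Berge's maximum theorem it is upper semicontinuous with nonempty convex compact values. Kakutani's theorem gives a fixed point $(y,\varphi,\lambda)$. By (4), no $\lambda_i$ is zero. After normalizing the $\lambda_i$, the pair $(y,\lambda)$ lies in $Z$. By (4) again, it lies in one of the sets chosen to be empty, a contradiction. □

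## 4 Definable ordering structures

Fix an o-minimal expansion of the real field, for instance the semialgebraic sets. A map is *definable* if its graph is. If $D$ is definable, so is each $H_k$.

We use definable choice, the monotonicity theorem, continuity of definable functions off a set of smaller dimension, and invariance of dimension under definable bijections [6]. We also use the following fact from [6, Ch. 6, §2].

**(F)** If $E\subseteq\mathbb R^j\times\mathbb R^m$ is definable, then $(\operatorname{cl}E)_u=\operatorname{cl}(E_u)$ for all $u\in\mathbb R^j$ outside a definable set of dimension less than $j$.

*Wedges* are defined recursively. We put $W_0=\mathbb R^0$ and
$$W_{j+1}=\{(\tau,s):\tau\in W_j,\ 0<s\le\delta_{j+1}(\tau)\},$$
where $\delta_{j+1}:W_j\to(0,\infty)$ is definable and continuous. A property holds *for small $\tau$* if it holds on some wedge. Wedges have nonempty interior, and the intersection of two wedges in $\mathbb R^j$ contains a wedge.

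Every definable subset of $\mathbb R^j$ contains a wedge or misses one. This follows by induction on $j$. Each fibre of a definable subset of $\mathbb R^{j+1}$ contains or misses an interval $(0,\delta(\tau)]$, with $\delta$ definable. On a suitable wedge of $\mathbb R^j$, the alternative is constant and $\delta$ is continuous.

Consequently, small $\tau$ avoid any definable set of dimension less than $j$, and definable functions are continuous for small $\tau$. Moreover, a definable property holds for small $(\tau,s)$ exactly when, for small $\tau$, it holds for all sufficiently small $s>0$.

**Theorem 2** *For a definable ordering structure $D$, the following are equivalent:*

*(a) $D$ is solvable;*

*(b) $D$ satisfies $(\mathrm T_n)$ with $n=\min\{d,P\}$;*

*(c) $D$ satisfies $(\mathrm T_P)$.*

*If they fail, there is an unsolvable problem in which $\Phi$ is single-valued and the sets $S(x)$ are boxes. There is also an unsolvable problem with scenario-wise data, after adjoining at most $P$ first-stage variables on which the cones do not depend.*

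*Proof* Clearly (c) implies (b), and (b) implies (a) by Theorem 1. Suppose that (c) fails at $x^0$. If $D(x^0)=\mathbb R^P$, take $K=\{x^0\}$. So assume $D(x^0)\neq\mathbb R^P$, and identify $\mathcal N$ with $\mathbb R^d$.

*Step 1: a parametrization of the failure.* We construct definable maps $\gamma_j$ into $\mathbb R^d$ and $a_j$ into $\mathbb R^P$, defined for small $\tau\in\mathbb R^j$, such that for some $m$
$$a_j(\tau)\in(\operatorname{int}D+H_m)(\gamma_j(\tau))\quad\text{for small }\tau. \tag{7}$$
Let $m_j$ be the least such $m$. Write definably $a_j=c_j+h_j$, with $c_j\in\operatorname{int}D(\gamma_j)$ and $h_j\in H_{m_j}(\gamma_j)$.

We start with $\gamma_0=x^0$ and $a_0=0$, so that $1\le m_0\le P$. If $m_j=0$, we stop and put $k=j$. Otherwise we construct $\gamma_{j+1}$ and $a_{j+1}$ with $m_{j+1}<m_j$ and with two further properties.

- (α) For small $\tau$, we have $\gamma_{j+1}(\tau,s)\to\gamma_j(\tau)$ and $a_{j+1}(\tau,s)\to h_j(\tau)$ as $s\downarrow0$.
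- (β) After permuting and reflecting the coordinates $j+1,\dots,d$, the first $j+1$ coordinates of $\gamma_{j+1}(\tau,s)-\gamma_j(\tau)$ are $(0,\dots,0,s)$.

Let $u(\tau)$ consist of the first $j$ coordinates of $\gamma_j(\tau)$. By (β) at the earlier steps, $u$ is triangular and hence injective. The point $(\gamma_j(\tau),h_j(\tau))$ lies in the closure of the graph $E$ of $\operatorname{int}D+H_{m_j-1}$. By (F), for small $\tau$ it lies in the closure of the slice of $E$ over $u(\tau)$. For $\eta>0$, choose definably a point $(y(\tau,\eta),z(\tau,\eta))$ of this slice within distance $\eta$ of it.

Suppose that $y(\tau,\eta)=\gamma_j(\tau)$ for small $(\tau,\eta)$. We have $a_j=(c_j+h_j-z)+z$, and the first summand lies in $\operatorname{int}D(\gamma_j(\tau))$ for sufficiently small $\eta$. Then (7) holds with $m=m_j-1$, contrary to minimality.

Hence some coordinate of $y-\gamma_j$, of index greater than $j$, has a constant nonzero sign for small $(\tau,\eta)$. We may assume that it is coordinate $j+1$ and that it is positive. For small $\tau$, by the monotonicity theorem, it increases continuously and strictly from $0$ on an initial interval of values of $\eta$. Use its value $s$ as a parameter in place of $\eta$. The reparametrized maps $y$ and $z$ are the required $\gamma_{j+1}$ and $a_{j+1}$.

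The construction stops at some $k$ with $1\le k\le\min\{d,P\}$, and $h_k=0$.

*Step 2: extension to a compact set.* Extend $\gamma_{j+1}$ and $a_{j+1}$ to $s=0$ by $\gamma_j$ and $h_j$. For small $\tau$, these extensions are jointly continuous at $(\tau,0)$. To see this, use the continuity of $\gamma_j$ and $h_j$, and apply (α) and (F) to the graph of
$$\min\{1,\ |\gamma_{j+1}(\tau,s)-\gamma_j(\tau)|+|a_{j+1}(\tau,s)-h_j(\tau)|\}.$$
Choose a wedge $W_k$, with successive bases $W_j$, on which all the above properties hold. We may require that the extended maps be continuous on $\{\tau\in W_j,\ 0\le s\le\delta_{j+1}(\tau)\}$. For $1\le j<k$, we may also require that
$$\delta_{j+1}(\tau)\le\tau_j,\qquad|\gamma_{j+1}(\tau,s)-\gamma_j(\tau)|\le\tau_j. \tag{8}$$
Extend each $\delta_{j+1}$ by zero outside $W_j$, and put
$$\overline W=\bigcup_{j=0}^kW_j\times\{0\}^{k-j}=\{\tau\in\mathbb R^k:0\le\tau_j\le\delta_j(\tau_1,\dots,\tau_{j-1})\ \ \forall j\}.$$
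By (8), the functions $\delta_j$ are continuous on $\overline W$, and $\overline W$ is compact.

Let $\gamma$ equal $\gamma_j$ on $W_j\times\{0\}^{k-j}$. This map is continuous. Indeed, it is $x^0$ plus the sum of the increments $\gamma_j-\gamma_{j-1}$, each extended by zero. The first increment is continuous. For $j\ge2$, the $j$-th increment is continuous where $\tau_{j-1}>0$ and is bounded by $\tau_{j-1}$.

With the convention $\tau_0=1$, define for $1\le j\le k$
$$\tilde a_j(\tau)=\mu_j(\tau)\,a_j(\tau_1,\dots,\tau_j),\qquad\mu_j(\tau)=\frac{\tau_{j-1}}{1+|a_j(\tau_1,\dots,\tau_j)|}$$
if $\tau_{j-1}>0$, and $\tilde a_j(\tau)=0$ otherwise. For the same reason, these maps are continuous on $\overline W$.

*Step 3: the data.* For $j\le k$, let $g_j(\tau)$ be the $j$-th coordinate of $\gamma(\tau_1,\dots,\tau_{j-1},0,\dots,0)$. By (β), the $j$-th coordinate of $\gamma(\tau)$ is $g_j(\tau)+\tau_j$. For $j>k$, let $g_j(\tau)$ be the $j$-th coordinate of $\gamma(\tau)$, and put $\delta_j=0$.

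Define a continuous map $r:\mathbb R^d\to\overline W$ recursively: $r_j(x)$ is the projection of $x_j-g_j(r_1,\dots,r_{j-1})$ onto the interval $[0,\delta_j(r_1,\dots,r_{j-1})]$. Put
$$S(x)=\prod_{j=1}^d\big[g_j(r(x)),\ g_j(r(x))+\delta_j(r(x))\big],\qquad\Phi(x)v=\sum_{j=1}^kv_j\,\tilde a_j(r(x)).$$
With $K$ a box containing all the values of $S$, these data are admissible.

Let $x\in S(x)$ and $\tau=r(x)$. Then $x=\gamma(\tau)$. Let $j$ be such that $\tau\in W_j\times\{0\}^{k-j}$. With $e_1,\dots,e_d$ the standard basis, consider the direction
$$v=-e_j/\mu_j(\tau)+e_{j+1}/\mu_{j+1}(\tau),$$
where the first term is omitted if $j=0$ and the second if $j=k$. Since $\tau_j>0$ and $\tau_{j+1}=0<\delta_{j+1}(\tau)$, we have $x+\varepsilon v\in S(x)$ for small $\varepsilon>0$. Recalling that $a_0=0$ and $h_k=0$, we obtain in all cases
$$\Phi(x)v=-a_j+h_j=-c_j\in-\operatorname{int}D(x).$$
So (2) has no solution.

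*Step 4: scenario-wise data.* Adjoin a first-stage variable $u\in\mathbb R^k$. Let $r':\mathbb R^k\to\overline W$ be defined like $r$, with all the $g_j$ replaced by $0$. In scenario $\omega$, use the constraint set
$$\prod_{j\le k}[0,\delta_j(r'(u))]\times\{\gamma(r'(u))(\omega)\}.$$
In every scenario, use the operator whose columns are $\tilde a_j(r'(u))$ on the new variables and zero on the old ones. These data are admissible on a large box of the enlarged nonanticipative subspace. The fixed points of the constraint map are the pairs $(\tau,\gamma(\tau))$ with $\tau\in\overline W$. The direction $v$ of Step 3, taken in the new variables, excludes each of them. □

Adjoining variables does not affect $(\mathrm T_P)$. So the test also characterizes solvability of all scenario-wise problems with additional first-stage variables. For semialgebraic cones with algebraic coefficients, $(\mathrm T_P)$ is a first-order sentence, and solvability is therefore decidable by Tarski's theorem.

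**Example 1** Without definability, neither (b) ⇒ (c) nor (a) ⇒ (b) holds. Let $d=1$ and $P=2$.

(i) Let $C_0,C_1,C_2$ be narrow closed cones around three directions at mutual angles $2\pi/3$. Put $D(0)=C_0$, $D(1/m)=C_1$ for integers $m\ge1$, and $D=C_2$ elsewhere. Then $(\mathrm T_1)$ holds, so $D$ is solvable. But $H_2(0)\supseteq C_1+C_2$, so $(\mathrm T_2)$ fails. By Remark 1, $D$ is not even contained in a proper, closed-valued structure satisfying one of (A.1)–(A.3).

(ii) Let $D(x)$ be the half-plane with weight $\lambda(x)=(\cos\frac1x,\sin\frac1x)$, where $\lambda(0)=(1,0)$. Then $H_1(0)=\mathbb R^2$, so $(\mathrm T_1)$ fails. Nevertheless $D$ is solvable.

Indeed, by Kakutani's theorem the set $Z$ in the proof of Theorem 1 meets the graph of every continuous unit vector function. If $(0,\lambda(0))\in Z$, we are done. Otherwise $Z$ misses $[-\varepsilon,\varepsilon]\times\{\lambda(0)\}$ for some $\varepsilon=1/(2\pi m)$. Replacing $\lambda$ by $\lambda(0)$ on this interval gives a continuous function. Its graph meets $Z$ outside the interval, and this yields a solution.

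## 5 The role of the scenario tree

### 5.1 Reduction to $P$ scenarios

**Theorem 3** *Let the expected structure (1) be proper. Then $D$ satisfies $(\mathrm T_P)$ if and only if $D_A$ satisfies $(\mathrm T_P)$ for every subtree $A$ with at most $P$ scenarios.*

*Proof* Necessity follows from $D_A\subseteq D$. Conversely, suppose that $(\mathrm T_P)$ fails for $D$ at $x$. With $k=P+1$, the cone $H_k(x)$ contains a neighbourhood of $0$, so it is $\mathbb R^P$.

Fix a scenario $\omega_0$ and a vector $c\in\operatorname{int}C(\omega_0,x(\omega_0))$. Represent $-c\in H_k(x)$ by a chain and marks $v_{j,\omega}$, as in Lemma 1(i). Add finitely many marks of level $0$ and scenario $\omega_0$ whose convex hull contains $c$ in its interior. Let $V$ be the family of all these marks. After thinning, $-\sum_{j,\omega}v_{j,\omega}(\mathbf n)$ always lies in that convex hull. Hence $0\in\operatorname{conv}V(\mathbf n)$ for all $\mathbf n\in\mathbb N^k$.

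The family $V_*=\{v_{k,\omega}:\omega\in\Omega\}$ contains one mark of each scenario. Its values lie in $\operatorname{int}D(x_{\mathbf n})$, so properness gives $0\notin\operatorname{conv}V_*(\mathbf n)$.

Fix $\mathbf n$. Call $\Gamma\subseteq V$ a *circuit* if it is minimal with the property $0\in\operatorname{conv}\Gamma(\mathbf n)$. A circuit has affinely independent values, and all its coefficients in the representation of $0$ are positive. We claim that some circuit involves at most $P$ scenarios.

Choose a circuit $\Gamma$ with the fewest members outside $V_*$, and suppose that it involves more than $P$ scenarios. Then it has exactly $P+1$ members, of different scenarios, and $\operatorname{cone}\Gamma(\mathbf n)=\mathbb R^P$. Take $g\in\Gamma\setminus V_*$, and let $b\in V_*$ have the same scenario as $g$. By Carathéodory's theorem,
$$-b(\mathbf n)\in\operatorname{cone}(\Gamma\setminus\{g'\})(\mathbf n)\quad\text{for some }g'\in\Gamma .$$
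Hence $\{b\}\cup(\Gamma\setminus\{g'\})$ contains a circuit. The case $g'=g$ contradicts the choice of $\Gamma$. If $g'\ne g$, the new circuit omits the scenario of $g'$, and so involves at most $P$ scenarios. This proves the claim.

After thinning, one family $\Gamma$ is a circuit for all $\mathbf n$, and its set $A$ of scenarios has at most $P$ elements. Let $v\in\Gamma$ have the least level $j$, and fix $\mathbf m\in\mathbb N^j$. On the part of the chain that starts at $x_{\mathbf m}$, the constant vector $-v(\mathbf m)$ lies in the cone generated by the other marks of $\Gamma$. There are at most $P$ of these, so Lemma 1(ii) gives $-v(\mathbf m)\in H^A_P(x_{\mathbf m})$. Since $v(\mathbf m)\in\operatorname{int}D_A(x_{\mathbf m})$, the structure $D_A$ fails $(\mathrm T_P)$. □

Theorems 2 and 3 together give the announced answer.

**Corollary 1** *Let the maps $C(\omega,\cdot)$ be definable, and let $D$ be proper. Then $D$ is solvable if and only if the expected structure of every subtree with at most $P$ scenarios is solvable.*

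In [15] the cones do not depend on $\omega$, and the expected cone is required to be proper on all of $\mathcal L$. On large trees, this alone gives existence.

**Corollary 2** *Let $C(\omega,y)=C(y)$, and suppose that $\sum_\omega C(x(\omega))\neq\mathbb R^P$ for all $x\in\mathcal L$. If $|\Omega|>P$, then $D$ is solvable, with no regularity assumption on $C$.*

*Proof* The sets $C(y)^*\setminus\{0\}$ are convex, because the cones $C(y)$ have nonempty interior. By hypothesis, any $P+1$ of these sets have a common point. By Helly's theorem and the compactness of the unit sphere, all the cones $C(y)$ have a common weight. Apply Remark 1 and Theorem 1. □

### 5.2 Threshold structures and linear programs

We call (1) a *threshold structure* if there are finitely many affine functions on $\mathbb R^G$, the thresholds, whose signs $(-,0,+)$ at $y$ determine $C(\omega,y)$ for each $\omega$. Write $x\preceq x'$ if, for every $\omega$, each threshold that is nonzero at $x(\omega)$ has the same sign at $x'(\omega)$. A *flag* is a sequence $x^0\preceq\dots\preceq x^k$ in $\mathcal N$.

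A *multistage stochastic linear program* is given by polytopes $K(\omega)\subseteq\mathbb R^G$ and affine maps $f_\omega:\mathbb R^G\to\mathbb R^P$. Its feasible set and its objective are
$$K=\{x\in\mathcal N:x(\omega)\in K(\omega)\ \ \forall\omega\},\qquad f(x)=\sum_\omega\pi(\omega)f_\omega(x(\omega)).$$
A point $\bar x\in K$ is *weakly efficient* if $f(y)-f(\bar x)\notin-\operatorname{int}D(\bar x)$ for all $y\in K$. This is problem (2) with constant scenario-wise data.

**Theorem 4** *For a threshold structure, the following are equivalent:*

*(a) $D$ is solvable;*

*(b) every feasible multistage stochastic linear program has a weakly efficient point;*

*(c) $D(x^0)+\dots+D(x^k)\neq\mathbb R^P$ for every flag;*

*(d) $D$ satisfies $(\mathrm T_P)$.*

*In particular, the conclusion of Corollary 1 holds for proper threshold structures.*

*Proof* The implication (d) ⇒ (a) is Theorem 1, and (a) ⇒ (b) is immediate.

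(c) ⇒ (d). Let $E_0=\{0\}$. Let $E_k(x)$ be the union of the cones $\operatorname{cl}(D(x^1)+\dots+D(x^k))$ over all flags $x\preceq x^1\preceq\dots\preceq x^k$. This is a finite union. Since $x\preceq y$ for all $y$ near $x$, the map $E_k$ is closed. Also $D+E_k\subseteq E_{k+1}$, and so $H_k\subseteq E_k$. If $E_P(x)$ met $-\operatorname{int}D(x)$, the sum along some flag would contain $0$ in its interior, contrary to (c).

(b) ⇒ (c). Suppose that a flag $x^0,\dots,x^k$ violates (c). Then there are vectors
$$c_{i,\omega}\in\operatorname{int}C(\omega,x^i(\omega))\quad\text{with}\quad\sum_{i,\omega}c_{i,\omega}=0. \tag{9}$$

*Coordinates adapted to the tree.* For a node $\nu$ of stage $t$ and $\omega\in\nu$, consider the histories $(x^i_0(\omega),\dots,x^i_t(\omega))$ for $0\le i\le k$. They do not depend on the choice of $\omega\in\nu$. Let $L_\nu$ be their affine hull. The *order* $o(b)$ of a nonzero affine function $b$ on $L_\nu$ is the first $i$ such that $b$ does not vanish at the $i$-th history.

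By Gaussian elimination, the number of orders that occur equals the dimension of the space of affine functions on $L_\nu$. Affine functions at the parent node pull back to $L_\nu$ with the same order. Descending the tree, we can therefore choose bases $B_\nu$ of these spaces with the following properties:

- $B_\nu$ contains the constant $1$ and the basis of the parent node;
- the members of $B_\nu$ have distinct orders;
- each $b\in B_\nu$ is positive at the history of index $o(b)$.

Functions introduced at different nodes are counted as different. Let $L_\omega\subseteq\mathbb R^G$ and $B_\omega$ belong to the terminal node containing $\omega$.

Put $s_b=M^{o(b)}b$, where $M$ is a large number. The constant function gives $s_1=1$. The remaining $s_b$ are free affine coordinates on $\{x\in\mathcal N:x(\omega)\in L_\omega\ \forall\omega\}$. Define the simplices
$$K(\omega)=\{y\in L_\omega:\ s_b(y)\ge s_{b'}(y)\ge0\ \text{ whenever }b,b'\in B_\omega,\ o(b)\le o(b')\}.$$
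Their vertices are the points of $K(\omega)$ at which every $s_b$ is $0$ or $1$.

*Signs.* We claim that the following holds for large $M$. If $y\in K(\omega)$ and
$$\{b\in B_\omega:s_b(y)>0\}=\{b\in B_\omega:o(b)\le i\},$$
then each threshold has the same sign at $y$ as at $x^i(\omega)$.

Let $h=\sum_b\alpha_bb$ be a threshold that is not identically zero on $L_\omega$. Let $\beta$ be the basis function of least order with $\alpha_\beta\ne0$. By the flag property, $h(x^i(\omega))$ is zero for $i<o(\beta)$ and has the sign of $\alpha_\beta$ for $i\ge o(\beta)$.

On $K(\omega)$ we have $h=\sum_b\alpha_bM^{-o(b)}s_b$, with $0\le s_b\le s_\beta$ in all the terms that occur. So for large $M$, $h(y)$ is zero if $s_\beta(y)=0$ and has the sign of $\alpha_\beta$ otherwise. This proves the claim. In particular, $C(\omega,y)$ depends only on which $s_b(y)$ are positive.

*The objective.* Let $z^i\in K$ be the point with $s_b=1$ for $o(b)\le i$ and $s_b=0$ otherwise. Each $z^i(\omega)$ is a vertex of $K(\omega)$, every vertex arises in this way, and $C(\omega,z^i(\omega))=C(\omega,x^i(\omega))$.

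Choose an affine map $f_\omega$ such that, at each vertex $p$ of $K(\omega)$, the vector $\pi(\omega)f_\omega(p)$ is the average of the $c_{i,\omega}$ with $z^i(\omega)=p$. Then $f_\omega(p)\in\operatorname{int}C(\omega,p)$. By (9), $\sum_if(z^i)=0$. So the barycentre $\bar z\in K$ of the points $z^i$ satisfies $f(\bar z)=0$.

Let $x\in K$. Obtain $\hat x\in K$ from $x$ by raising every positive coordinate $s_b$ to $1$. Each $\hat x(\omega)$ is a vertex with the same cone as $x(\omega)$, so $f(\hat x)\in\operatorname{int}D(x)$.

Let $\theta>0$ be no larger than any positive coordinate of $x$. The numbers $s_b(x)-\theta s_b(\hat x)$ are nonnegative, and within each $B_\omega$ they are nonincreasing in the order of $b$. Hence $y=x+\theta(\bar z-\hat x)$ belongs to $K$. Finally,
$$f(y)-f(x)=-\theta f(\hat x)\in-\operatorname{int}D(x).$$
So no feasible point is weakly efficient. □

**Example 2** (Sharpness) Take $P$ scenarios, no first-stage variable, and one scalar decision made after the scenario is revealed. Let $u_0,\dots,u_P\in\mathbb R^P$ have sum zero, with any $P$ of them linearly independent. Choose closed convex cones $C_i$ with $u_i\in\operatorname{int}C_i$, so narrow that any $P$ of them have a common weight. Put
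$$C(y)=C_i\ \text{ if }y=i\in\{1,\dots,P\},\qquad C(y)=C_0\ \text{ otherwise}.$$
The expected structure is proper on $\mathcal L$. The flag formed by $x^0=(1,\dots,P)$ and $x^1=x^0+(\frac12,\dots,\frac12)$ involves all the cones, so $D$ is not solvable.

Along any flag, each scenario contributes at most one cone other than $C_0$. So every subtree with fewer than $P$ scenarios is solvable. Thus $P$ cannot be lowered in Theorem 3 or Corollary 1, and the assumption $|\Omega|>P$ cannot be weakened in Corollary 2.

**Example 3** (The effect of information) Let $P=3$, and let $C_i=\{z:z_j\ge0\text{ for }j\ne i\}$ be the regime in which criterion $i$ is disregarded. Let the cone be $C_1$, $C_2$ or $C_3$ according to whether a given decision variable is negative, positive or zero.

If this variable belongs to the first stage, a flag involves only $C_3$ and at most one of $C_1,C_2$. So $D$ is solvable on every tree. Yet $D$ satisfies none of (A.1)–(A.3). It has no continuous choice of weights either, since at the threshold such a weight would be common to all three cones.

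Suppose instead that the variable is chosen after one of two scenarios has been revealed. Then $D$ is still proper. Let the variable equal $-u$ in the first scenario and $v$ in the second, with $u,v\in[0,1]$, and take $f=(-u,-v,u+v)$. Every feasible point can be improved:

| Point | Expected cone | Improving move |
|---|---|---|
| $u=v=0$ | $\{z_1\ge0,\ z_2\ge0\}$ | increase $u$ and $v$ |
| $u>0=v$ | $\{z_2\ge0\}$ | increase $v$ |
| $v>0=u$ | $\{z_1\ge0\}$ | increase $u$ |
| $u,v>0$ | $\{z_3\ge0\}$ | decrease $u$ |

Taking the decision later, with more information, destroys solvability.

## 6 Multistage stochastic vector Nash equilibrium problems

Let $\mathcal N=\mathcal N_1\times\dots\times\mathcal N_I$ be the space of nonanticipative strategies of $I$ players. Player $i$ has a nonempty convex compact set $K_i\subseteq\mathcal N_i$, a constraint map $S_i(x_{-i})\subseteq K_i$, an ordering structure $D_i$ on $\mathcal N$, and an expected cost $\mathcal U_i:\mathcal N\to\mathbb R^P$. A point $\bar x$ is an *equilibrium* if, for each $i$, we have $\bar x_i\in S_i(\bar x_{-i})$ and
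$$\mathcal U_i(y_i,\bar x_{-i})-\mathcal U_i(\bar x)\notin-\operatorname{int}D_i(\bar x)\qquad\forall y_i\in S_i(\bar x_{-i}).$$

**Corollary 3** *Let each $S_i$ be closed and lower semicontinuous, with nonempty convex values. Let each $\mathcal U_i$ have a jointly continuous partial derivative $\nabla_i\mathcal U_i$ with respect to $x_i$, and be weakly pseudoconvex in the sense that*
$$\nabla_i\mathcal U_i(x)(y_i-x_i)\notin-\operatorname{int}D_i(x)\ \Longrightarrow\ \mathcal U_i(y_i,x_{-i})-\mathcal U_i(x)\notin-\operatorname{int}D_i(x).$$
*If each $D_i$ satisfies $(\mathrm T_n)$ with $n=\min\{d,P\}$, then an equilibrium exists.*

*Proof* Apply Theorem 1 with $\Phi_i=\nabla_i\mathcal U_i$, and then use pseudoconvexity. □

For the bicriteria Cournot model of [15, Sect. 5.1], take for $\mathcal U_i$ the negative of the vector of expected revenue and profit. If the expected structures (1) of the firms are proper, Theorem 3 reduces the hypothesis on them to pairs of scenarios. If the cones also switch at production thresholds, Theorem 4 shows that it suffices to find a common weight along each flag on each pair of scenarios.

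## 7 Conclusions

For definable cones, we have characterized the expected ordering structures under which every admissible multistage stochastic vector quasi-variational problem has a solution. When such a structure is proper, any failure is already visible on a subtree with no more scenarios than criteria, and this bound is exact. For threshold structures, linear programs detect every failure. The sufficiency part holds for arbitrary cone maps and extends to games.

Two questions remain open. We do not know whether, for every unsolvable definable structure, scenario-wise data alone give an unsolvable problem. Theorem 2 uses additional first-stage variables for this purpose, and Theorem 4 avoids them only for thresholds. We also do not know whether Corollary 1 holds without definability, since by Example 1 the test is then no longer necessary.
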